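# ROBUST REGRESSION WHEN ONLY A FRACTION OF THE ERRORS IS BOUNDED

Claude

*Autonomous unpublished manuscript*

Sacks and Ylvisaker solved Huber's minimax problem for a location parameter when the errors are symmetric and fall in a given interval with probability at least $p$. We treat regression on $d$ standard normal covariates when the errors do not depend on the covariates and at least $m=pn$ of the $n$ errors lie in $[-1,1]$. Put $r=p^{-1}(d/n)^{1/2}$. For $m\ge(1+\epsilon)d$ the minimax error is shown to have order $\max(r,r^{m/(m-d)})$. An iteration with non-monotone scores attains the minimax order in polynomial time when $n\ge Cd/(p^2\log(e/p))$. For $p$ a negative power of $d$, we show that this threshold is sharp, logarithm included, if the continuous learning with errors problem requires exponential time. For such $p$, the usual worst-case lattice assumption already excludes polynomial-time estimates with polynomially bounded error when $n\le d^{1-\epsilon}/p^2$.

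**0. Introduction and summary.** Suppose that we observe $(x_i,Y_i)$, where

$$Y_i=x_i\cdot\beta+\eta_i,\qquad i=1,\dots,n. \tag{0.1}$$

The $x_i$ are independent standard normal vectors in $\mathbb R^d$ and form the rows of a matrix $X$. The unknown error vector $\eta$ does not depend on $X$. It is *admissible* if at least $m$ of its coordinates lie in $[-1,1]$. The numbers $1\le d<m\le n$ are known, and we write

$$p=m/n,\qquad \gamma=d/n,\qquad r=\gamma^{1/2}/p .$$

An estimate $\hat\beta$ has *radius* $R$ if $P(|\hat\beta-\beta|\le R)\ge 3/4$ for every $\beta$ and every admissible $\eta$. Let $R^*$ be the infimum of the attainable radii. We call an estimate *robust* if its radius is within a constant factor of $R^*$.

This is the regression form of the family $\{F:\int_{-1}^1dF\ge p\}$, for which Sacks and Ylvisaker [12] solved the minimax problem of Huber [9]. Their minimum information has order $p^2$, which suggests that $R^*$ has order $r$. They also asked whether a convenient class of estimates, the linear functions of order statistics, contains a minimax estimate, and found that it does not. In many dimensions the natural class for this question consists of the estimates computable in polynomial time.

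Model (0.1) is now called regression with oblivious outliers ([14], [13]). The results closest to ours are these.

- D'Orsi, Novikov and Steurer [8] showed that Huber's estimate has the optimal radius $O(r)$ when $n\ge Cd/p^2$.
- When $m$ errors are exactly zero, order $d/p$ observations determine $\beta$, but the known polynomial-time methods need order $d/p^2$. Compton and Schramm [4] showed that convex M-estimates cannot do better. See also the variance breakdown found by Donoho and Montanari [7].
- For this exact case, Diakonikolas, Gao, Kane, Lafferty and Pensia [5] proved a lower bound of order $d^{1/2}/p^2$, up to logarithms, for statistical query algorithms. They conjectured that efficient algorithms need order $d/p^2$ observations.

Our subject is the range between $d/p$ and $d/p^2$.

In Section 1 we find the order of $R^*$ for all $m\ge(1+\epsilon)d$. The order $r$ persists far below $n=d/p^2$, as long as $d\log r=O(m)$. After that it is replaced by $r^{m/(m-d)}$.

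In Section 2 we give a fast robust estimate for $n\ge Cd/(p^2\log(e/p))$. It also solves the exact case, so the conjecture of [5] can hold only up to a logarithm.

In Section 3 we show that (0.1) contains a lattice problem whose dimension has order $\min(d,r^2)$. For $p$ a negative power of $d$, this gives the two conditional statements of the abstract. The second extends to the exact case with rounded responses, where it confirms the conjectured linear dependence on $d$ up to a factor $d^\epsilon$. We prove no hardness result for fixed $p$, or for exact data given to unlimited precision.

The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. The operator norm is $\|\cdot\|$, and $\varphi_s$ is the $N(0,s^2)$ density.

**1. Robust estimates.** Let $F$ be the empirical distribution of $\eta_1,\dots,\eta_n$. Let $F_s=F*N(0,s^2)$, with density $f_s$ when $s>0$. For a trial value $b$ put $v=\beta-b$ and $s=|v|$, so that the residuals are $u_i=Y_i-x_i\cdot b=\eta_i+x_i\cdot v$. Define

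$$N_b(\psi)=\frac1n\sum\psi(u_i),\qquad U_b(\psi)=\frac1n\sum x_i\psi(u_i),$$

and identify an interval with its indicator. Then $EN_b(\psi)=\int\psi\,dF_s$. Integration by parts gives, for Lipschitz $\psi$,

$$EU_b(\psi)=v\int\psi'\,dF_s,\qquad EU_b((a,\infty))=v f_s(a). \tag{1.1}$$

Both right sides are read as zero when $v=0$.

LEMMA 1. *There is a $C_0$ such that the following holds with probability at least $.9$, simultaneously for all $b$ and all intervals $J$, bounded or not. The quantity*

$$|N_b(J)-F_s(J)|+|U_b(J)-EU_b(J)| \tag{1.2}$$

*is at most $\epsilon_0=C_0\gamma^{1/2}$. If $F_s(J)\le\gamma^{2/5}$, it is at most $\epsilon_1=C_0\gamma^{2/3}$.*

PROOF. Let $\tilde X$ have rows $\tilde x_i=(1,x_i)$, and let $g_i$ be independent standard normal variables. By symmetrization, the expected supremum of (1.2) over any fixed family of pairs $(b,J)$ is at most

$$\frac Cn\,E\max_{e}\sup_S\Big|\sum_{i\in S}g_i\,\tilde x_i\cdot e\Big|. \tag{1.3}$$

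Here $S$ runs over the sets $\{i:u_i\in J\}$ produced by the family, and $e$ runs over a $\frac12$-net of the unit sphere with at most $5^{d+1}$ points.

Each $S$ is cut out from the points $(\eta_i,x_i)$ by two half-spaces. These sets therefore have Vapnik–Chervonenkis dimension at most $Cd$, and there are at most $(e/\gamma)^{Cd}$ of them.

Fix $X$ and $e$. The covering bound for such classes holds under every probability measure ([15], Section 2.6). We use it with weights proportional to $(\tilde x_i\cdot e)^2$. Dudley's entropy integral then bounds the mean of the supremum over $S$ by $Cd^{1/2}|\tilde Xe|$. This supremum is also $|\tilde Xe|$-Lipschitz in $g$. By Gaussian concentration, its maximum over the net has conditional mean at most $Cd^{1/2}\|\tilde X\|$. Since $E\|\tilde X\|\le3n^{1/2}$, the supremum $Z$ of (1.2) over all pairs satisfies $EZ\le C\gamma^{1/2}$.

Now restrict to pairs with $F_s(J)\le\mu=\gamma^{2/5}$. Then $|S|\le n(\mu+Z)$. Let $M$ be the largest norm of a submatrix formed by at most $\lceil n\mu\rceil$ rows of $\tilde X$. Gaussian concentration and a union bound give $EM^2\le Cn\mu\log(e/\gamma)$. Splitting $S$ into pieces gives $\|\tilde X_S\|^2\le(2+Z/\mu)M^2$.

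The bound for a maximum of finitely many normal variables, followed by Schwarz's inequality, shows that (1.3) is at most

$$\frac Cn\,[d\log(e/\gamma)]^{1/2}\,[E(2+Z/\mu)]^{1/2}\,[EM^2]^{1/2}\le C\gamma^{7/10}\log(e/\gamma)\le C\gamma^{2/3}.$$

Markov's inequality completes the proof. ∎

Our first estimate is any $b$ which satisfies

$$N_b([-1,1])\ge p,\qquad |U_b((a,\infty))|\le\epsilon_0\quad\text{for all }a, \tag{1.4}$$

and is $0$ if there is no such $b$. The second condition says that, when the observations are ordered by their residuals, all tail sums of the $x_i$ are small.

PROPOSITION 1. *Let $H(x)=\max(x,x^{m/(m-d)})$. For all $1\le d<m\le n$,*

$$H(cr)\le R^*\le H(Cr), \tag{1.5}$$

*and the estimate (1.4) has radius $H(Cr)$. In particular, if $m\ge(1+\epsilon)d$, then $R^*$ has order $H(r)$ and (1.4) is robust, with constants depending only on $\epsilon$.*

PROOF. *The upper bound.* On the event of Lemma 1, $\beta$ satisfies (1.4). By (1.1), any other solution satisfies

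$$s\|f_s\|_\infty\le2\epsilon_0 . \tag{1.6}$$

Hence $p\le F_s([-1,1])+\epsilon_0\le4\epsilon_0/s+\epsilon_0$. If $C_0r\le\frac12$, then $\epsilon_0\le p/2$, and we obtain $s\le8C_0r$ as required.

Suppose that $C_0r>\frac12$, and fix $R\ge2$. Introduce the nonrandom set

$$W=\{w\in\mathbb R^d:\ |w|\ge R/2,\ \ |w|\,\|f_{|w|}\|_\infty\le4\epsilon_0\}$$

and the random variable

$$V=\sum_{|S|=m}\int_W\exp\left(-\tfrac12|\eta_S+X_Sw|^2+\tfrac18\|X_S\|^2\right)dw .$$

We show that a distant solution of (1.4) makes $V$ large, whereas $EV$ is small.

Let a solution satisfy (1.6) with $s\ge R$. The function $t\|f_t\|_\infty$ is nondecreasing in $t$, and $\|f_t\|_\infty$ is nonincreasing. So $W$ contains the unit ball about $v$.

Let $S$ index $m$ residuals in $[-1,1]$, and put $z=\|X_S\|/m^{1/2}$. If $|w-v|\le(1+z)^{-1}$, then $|\eta_S+X_Sw|\le2m^{1/2}$. Also

$$(1+z)^d\le e^{mz}\le e^{2m+mz^2/8}.$$

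Thus $V\ge e^{-4m}\omega_d$, where $\omega_d$ is the volume of the unit ball.

To bound $EV$, fix $w\in W$ and put $t=|w|$. The variables $G_i=x_i\cdot w/t$ are standard normal, and

$$\|X_S\|^2\le\sum_{i\in S}G_i^2+\|X_S'\|^2,$$

where $X_S'$ is the restriction of $X_S$ to $w^\perp$. This restriction is independent of the $G_i$. Since $E\|X_S'\|\le2m^{1/2}$, Gaussian concentration gives $E\exp(\|X_S'\|^2/8)\le C^m$. With $t'=2t/\sqrt3$ we have

$$\sum_{i=1}^nE\exp\left(-\tfrac12(\eta_i+tG_i)^2+\tfrac18G_i^2\right)=\frac{2n}{\sqrt3}\int e^{-u^2/2}f_{t'}(u)\,du\le\frac{Cn\epsilon_0}{t}.$$

For nonnegative $a_i$ one has $\sum_{|S|=m}\prod_{i\in S}a_i\le(\sum a_i)^m/m!$. Since $n\epsilon_0/m=C_0r$, the expected integrand of $V$, summed over $S$, is at most $(Cr/t)^m$. Markov's inequality now gives

$$P(V\ge e^{-4m}\omega_d)\le d\int_{R/2}^\infty(Cr/t)^m\,t^{d-1}\,dt\le(C_2r)^mR^{d-m}.$$

Take $R=(Cr)^{m/(m-d)}$ with $C$ large. Then $R\ge2$ and the last expression is at most $.1$. This proves the upper bound.

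*The lower bound $cr$.* Put $\alpha=\min(1,50p)$. Let the errors be independent with density $\alpha\cos^2(\pi\alpha u/2)$ on $|u|\le1/\alpha$. This is a limiting member of the family in [12]. It has information $\pi^2\alpha^2$ and gives $[-1,1]$ mass at least $\alpha$. By Chernoff's bound, $\eta$ is admissible with probability at least $.99$.

Let $\beta$ be uniform on $\{0,t\}^d$, where $t=1/(5\pi\alpha n^{1/2})$. For neighboring values of $\beta$, the squared Hellinger distance between the laws of the data is at most $nt^2\pi^2\alpha^2/4$. Their total variation distance is therefore at most $.1$.

It follows that any estimate, rounded to $\{0,t\}^d$, has on average at least $.45d$ wrong coordinates. With probability at least $.38$ it has at least $d/10$ of them, and its error before rounding is then at least $(t/2)(d/10)^{1/2}$. Hence $R^*\ge cr$.

*The lower bound $(cr)^{m/(m-d)}$.* We hide the $m$ small errors among wide normal errors and use a second moment calculation, of the kind used for sparse regression in [11].

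Let $c_1,c_2$ be small constants with $c_1\le c_2/6$, and put

$$\tau=d/m,\qquad\Lambda=(c_1r)^{1/(1-\tau)},\qquad\sigma=\Lambda/\gamma^{1/2},\qquad\ell=c_2\Lambda,$$

$$T=3p\sigma=3\Lambda/r=3c_1\Lambda^\tau .$$

It suffices to prove $R^*\ge c\Lambda$. By the preceding step we may assume that $\Lambda\ge r$. Then $\sigma\ge1$, $\Lambda^\tau\ge1/c_1$ and $c_1r>1$. Moreover,

$$\tau r\ge1/(2c_1). \tag{1.7}$$

This is immediate for $\tau\ge\frac12$. For $\tau<\frac12$ it follows from $1\le\tau\log\Lambda\le2\tau\log(c_1r)\le2\tau c_1r$.

Choose a set $S$ of $m$ indices at random. Given $S$, let the errors be independent, uniform on $[-1,1]$ in $S$ and $N(0,\sigma^2)$ outside $S$. Let $f$ be the resulting density of $\eta$, and let $q$ be the $N(0,\sigma^2I_n)$ density. We claim that for $|v|=s$,

$$E\,\frac{f(\eta+Xv)}{q(\eta)}\le\Big(1+\frac{T}{\max(s,1)}\Big)^m. \tag{1.8}$$

Expand $f$ as an average over a second set $S'$. Given $S$ and $S'$, the expectation is a product over $i$ with three kinds of factors.

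- If $i\notin S$, the factor is $1$.
- If $i\in S\setminus S'$, the factor is at most $1$, because $\varphi_t(u)$ decreases in $t$ for $t\ge1\ge|u|$.
- If $i\in S\cap S'$, the factor is at most $a=3\sigma/\max(s,1)$.

Any $j$ given indices lie in $S'$ with probability at most $p^j$. So $E(1+a)^{|S\cap S'|}\le(1+pa)^m$, which proves (1.8).

Give $\beta$ the $N(0,L^2I_d)$ prior density $\pi_L$, and let $\beta'$ be a further draw from the posterior. If some estimate has radius $\ell/2$, conditional independence and Jensen's inequality give

$$P(|\beta-\beta'|\le\ell)\ge9/16. \tag{1.9}$$

Let $\bar f$ and $\bar q$ be the marginal densities of $Y$, given $X$, under the error densities $f$ and $q$. Then

$$P(|\beta-\beta'|\le\ell\mid\beta,X,\eta)=\frac1{\bar f(Y)}\int_{|v|\le\ell}\pi_L(\beta-v)f(\eta+Xv)\,dv .$$

For large $L$, each of the following events has probability at least $.9$:

$$\bar f(Y)\ge\bar q(Y)/10,\qquad\sup_{|v|\le\ell}\pi_L(\beta-v)\le2\pi_L(\beta),\qquad\operatorname{tr}X^TX\le10nd .$$

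The ratio $\pi_L(\beta)q(\eta)/\bar q(Y)$ is a value of a normal density with precision matrix $\sigma^{-2}X^TX+L^{-2}I$. On the third event, for large $L$, it is at most $(Cn/\sigma^2)^{d/2}=(Cd/\Lambda^2)^{d/2}$. Using (1.8) and polar coordinates, we obtain

$$P(|\beta-\beta'|\le\ell)\le.3+(C/\Lambda)^d\int_0^\ell s^{d-1}\Big(1+\frac T{\max(s,1)}\Big)^mds. \tag{1.10}$$

For $s\ge1$ the integrand is the sum of the terms $A_j=\binom mjT^js^{d-j-1}$. Since $A_d^2\le4A_{d-1}A_{d+1}$, we have $A_d\le A_{d-1}+A_{d+1}$. Integrating the terms with $j\ne d$ separately, we find that the integral in (1.10) is at most

$$3(1+T)^m+2\ell^d(1+T/\ell)^m .$$

Now $(1+T)^m\le(4c_1\Lambda^\tau)^m\le(4c_1\Lambda)^d$. By (1.7), $mT/\ell=3d/(c_2\tau r)\le d$. So the right side of (1.10) is at most $.3+(Cc_1)^d+(Cc_2)^d$. For small $c_1,c_2$ this contradicts (1.9). Thus $R^*\ge\ell/2$. ∎

The table shows how the order changes for $r\ge2$.

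| $m/d$ | order of $R^*$ |
|---|---|
| $3/2$ | $r^3$ |
| $2$ | $r^2$ |
| $3$ | $r^{3/2}$ |
| at least $2+\log r$ | $r$ |

**2. Computable estimates.** Monotone scores stall when the residuals are so spread out that an interval as long as the current error contains only a fraction of order $\gamma^{1/2}$ of them. Even then, a cluster of small errors may leave a faint ripple in the residual density. A score confined to a short interval can use this ripple, because its sampling error is $\epsilon_1$ rather than $\epsilon_0$. Gains from non-convex procedures are known when $p$ and $\gamma$ are fixed ([6], [1]).

The next lemma shows that a cluster which is too heavy for its surroundings must leave a ripple.

LEMMA 2. *Let $F$ be any distribution, $\frac12\le s\le1$, $\Omega\ge1$, and $\psi(u)=(\Omega^{-1}-|u|)_+$. Suppose that for every $a$,*

$$F_s((a,a+1])\le\mu,\qquad\Big|\int\psi'(u-a)\,dF_s(u)\Big|\le\delta .$$

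*Then $F([-\Omega^{-1},\Omega^{-1}])\le C(\mu/\Omega+e^{3\Omega^2}\delta)$.*

PROOF. Let $K(x)=(\sin(x/4)/(x/4))^4$. Its Fourier transform vanishes outside $[-1,1]$, and $K\ge\frac12$ on $[-1,1]$. The function $K(\Omega x)-K(x)/\Omega$ has integral zero. Its primitive $\Psi$ vanishing at $\pm\infty$ satisfies $\|\Psi\|_1\le C$, and $\hat\Psi$ vanishes outside $[-\Omega,\Omega]$.

Fix a smooth even $\chi$ which equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Define $\kappa$ by

$$\hat\kappa(\xi)=\chi(\xi/\Omega)\,e^{s^2\xi^2/2}/\hat\psi(\xi).$$

On $|\xi|\le2\Omega$ we have $\hat\psi(\xi)=4\xi^{-2}\sin^2(\xi/2\Omega)\ge1/(2\Omega^2)$. Hence $|\hat\kappa|+|\hat\kappa'|\le C\Omega^3e^{2\Omega^2}$, and

$$\|\kappa\|_1\le C(\|\hat\kappa\|_2+\|\hat\kappa'\|_2)\le Ce^{3\Omega^2}.$$

Since $\Psi=\Psi*\kappa*\psi*\varphi_s$,

$$\Big|\int\Psi'\,dF\Big|=\Big|\int(\Psi*\kappa)(a)\int\psi'(u-a)\,dF_s(u)\,da\Big|\le Ce^{3\Omega^2}\delta .$$

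Every unit interval has $F$-mass at most $C\mu$, so $\int K\,dF\le C\mu$. The lemma follows from

$$\int K(\Omega x)\,dF(x)=\Omega^{-1}\int K\,dF+\int\Psi'\,dF.\qquad∎$$

We now describe the estimate. Put $\Omega=\max(1,C_1r)$, where $C_1$ is a large constant. At scale $\rho$ we use two families of scores, indexed by $a\in\mathbb R$, each with a tolerance:

$$\begin{aligned}&\text{ramps:}&&\psi(u)=\min(\rho,(u-a)_+),&&\epsilon(\psi)=\epsilon_0;\\&\text{tents:}&&\psi(u)=(\rho/\Omega-|u-a|)_+,&&\epsilon(\psi)=2\epsilon_1 .\end{aligned}$$

Derivatives are taken from the left. A score is *active* at $b$ if $|N_b(\psi')|\ge4\epsilon(\psi)$. The Newton step for $\psi$ replaces $b$ by

$$b+U_b(\psi)/N_b(\psi'). \tag{2.1}$$

Start from $b=0$ and $\rho=20(1+\max|Y_i|)$. While $\rho\ge\Omega$, repeat the following stage.

1. If some ramp is active, take its Newton step.
2. Otherwise, if some tent is active, take its Newton step.
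3. Whether or not a step was taken, halve $\rho$.

If $\Omega=1$, finish with one Newton step for $\psi(u)=\min(4,(u+2)_+)$, provided the denominator is nonzero.

As a function of $a$, $N_b(\psi')$ is a step function with at most $3n$ jumps. An active score can therefore be found by sorting, and a stage costs $O(nd+n\log n)$ operations.

PROPOSITION 2. *If*

$$n\ge\frac{Cd}{p^2\log(e/p)}, \tag{2.2}$$

*then this estimate has radius $O(r)$ and is robust. It uses $O(\log(2+\max|Y_i|))$ stages. If (2.2) holds and $m$ errors are exactly zero, then $\beta$ can be found to any accuracy $\delta\in(0,1)$, with probability at least $3/4$, in $O(\log(2+n\max|Y_i|/\delta))$ stages.*

PROOF. Condition (2.2) says that $r^2\le C^{-1}\log(e/p)$, and it implies $\gamma=r^2p^2\le p/C$. Once $C_1$ is fixed, we may take the constant in (2.2) so large that

$$10\epsilon_0\le\gamma^{2/5},\qquad e^{4\Omega^2}\le\gamma^{-1/6}. \tag{2.3}$$

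Fix an index $i$ with $|\eta_i|\le1$. With probability at least $.95$ we have $|x_i\cdot\beta|\ge|\beta|/20$, and then $s\le\rho$ at the start. We work on this event and on that of Lemma 1, and show that each stage preserves $s\le\rho$. Lemma 1 is uniform in $b$ and $J$, so the same observations serve at every stage.

A ramp is the integral of the indicators of $(t,\infty)$ over a range of $t$ of length $\rho$. Its derivative is the indicator of an interval. Lemma 1 and (1.1) therefore give

$$|U_b(\psi)-N_b(\psi')\,v|\le(\rho+s)\,\epsilon(\psi). \tag{2.4}$$

If no ramp is active, then

$$F_s((a,a+\rho])\le5\epsilon_0\quad\text{for all }a. \tag{2.5}$$

In that case, by (2.3), every interval on which a tent is positive has $F_s$-mass at most $\gamma^{2/5}$. A tent is an integral of indicators of such intervals over a range of length at most $\rho$. Its derivative is the difference of the indicators of two intervals, each of mass at most $5\epsilon_0$. So (2.4) holds for tents as well.

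Whenever a step is taken, (2.4) shows that the new error is at most $(\rho+s)/4\le\rho/2$.

Suppose that no step is taken and that $s>\rho/2$. Then (2.5) holds, and $|\int\psi'\,dF_s|\le10\epsilon_1$ for every tent. Apply Lemma 2 with $\rho$ as the unit of length. Since $\rho/\Omega\ge1$, it gives, with (2.3),

$$p\le F([-\rho/\Omega,\rho/\Omega])\le C\big(\epsilon_0/\Omega+e^{3\Omega^2}\epsilon_1\big)\le C\gamma^{1/2}/\Omega\le Cp/C_1 .$$

The last $C$ does not depend on $C_1$, so this is false for large $C_1$. Hence $s\le\rho/2$ when no step is taken, and the induction is complete.

When the loop ends, $s<\Omega$. If $\Omega=C_1r$, we are done. If $\Omega=1$, then $F_s((-2,2])\ge p/2$ and $\epsilon_0=C_0rp\le p/4$. By (2.4) with $\rho=4$, the final step leaves an error of at most $5\epsilon_0/(p/4)=20C_0r$. Robustness follows from $R^*\ge cr$.

If $m$ errors vanish, every multiple of $\eta$ is admissible. Since $r\le n$, it suffices to apply the estimate to $CnY/\delta$ and rescale. ∎

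**3. Non-robust estimates.** The problem of continuous learning with errors, $\mathrm{CLWE}(k,\nu)$, is as follows. One sees independent pairs $(z_i,t_i)$ with $z_i\sim N(0,I_k)$. Under the null hypothesis, $t_i$ is uniform modulo $1$ and independent of $z_i$. Under the alternative,

$$t_i\equiv z_i\cdot w+e_i\pmod 1. \tag{3.1}$$

Here $w$ is drawn once, uniformly from the sphere of radius $k^{1/2}$, and the $e_i$ are independent $N(0,\nu^2)$. The *advantage* of a test is its power minus its level. We count operations on real numbers, including draws of normal variables.

We use the following theorem of Bruna, Regev, Song and Tang [3]. For fixed $K>0$, a polynomial-time test for $\mathrm{CLWE}(k,k^{-K})$ with advantage $\frac12$ yields a polynomial-time quantum algorithm which approximates, within a factor $k^{O(1)}$, the length of the shortest nonzero vector of every $k$-dimensional lattice. In their normalization our frequency is $(2\pi k)^{1/2}$, which exceeds the required $2k^{1/2}$.

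We consider two assumptions.

**(A)** No such quantum algorithm exists, for any polynomial factor.

**(B)** For each $K>0$ there is a $c_K>0$ such that, for all large $k$, a test for $\mathrm{CLWE}(k,k^{-K})$ with advantage $\frac12$ needs at least $2^{c_Kk}$ operations.

Assumption (A) is the standard one of lattice cryptography. Assumption (B) asserts that the test takes exponential time, as the best known lattice algorithms do.

To cover the exact case, say that an estimate has radius $R$ *for rounded exact data* if two conditions hold. It uses only $X$ and the integers nearest to the $Y_i$. Its error is at most $R$ with probability at least $3/4$ whenever $m$ of the $\eta_i$ are zero.

PROPOSITION 3. *Let $2\le k\le\min(d,cr^2)$ and $R\ge1$. Suppose that either*

(i) *$\hat\beta$ has radius $R$, and $\nu\le1/(100R)$; or*

(ii) *$\hat\beta$ has radius $R$ for rounded exact data, and $\nu\le1/(10^5nR)$.*

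*Then there is a test for $\mathrm{CLWE}(k,\nu)$ with advantage at least $\frac12$ which uses $n+1$ pairs, one evaluation of $\hat\beta$, and $O(n^3)$ further operations.*

The proof lifts the $t_i$ from the circle to the line, so that the errors cluster at the integers. Errors on a lattice are also the hard case in [5]. Lifting the observations one at a time would make the errors depend on $X$. We lift them jointly, with a covariance chosen to cancel that dependence. This way of completing a normal vector to a spherical one is familiar in lattice cryptography ([10], [2]).

PROOF. We describe the test and follow its behavior under (3.1).

*Step 1: a nearly normal parameter.* Extend each of $z_1,\dots,z_n$ by $d-k$ independent standard normal coordinates. Apply one uniformly random orthogonal matrix $O$ to all of them, and call the results $x_i$. Then $w'=O(w,0)$ is uniform on the sphere of radius $k^{1/2}$ in $\mathbb R^d$ and is independent of $(X,e)$.

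Draw $w_1\sim N(0,10^4(k/d)I_d)$ and put $\theta=w'+w_1$. The test can compute

$$t_i'=t_i+x_i\cdot w_1\equiv x_i\cdot\theta+e_i\pmod1 .$$

Let $\chi_d$ be an independent chi variable with $d$ degrees of freedom. Then $w''=w'\chi_d/d^{1/2}$ is $N(0,(k/d)I_d)$, and $E|w'-w''|\le(2k/d)^{1/2}$. The total variation distance between $N(a,h^2I)$ and $N(a',h^2I)$ is at most $|a-a'|/(2h)$. Hence the law of $\theta$ is within $.01$ of $N(0,\lambda^2I_d)$, where $\lambda^2=10001\,k/d$.

*Step 2: the lift.* Put $\sigma=1/(400p)$. Since $2\le k\le cr^2=c\gamma/p^2$, a small enough $c$ ensures that $\sigma\ge1$ and $36n\lambda^2\le\sigma^2$. The event $\|X\|\le6n^{1/2}$ fails with probability at most $e^{-8}$. On this event draw

$$\xi\sim N(0,\ \sigma^2I_n-\lambda^2XX^T), \tag{3.2}$$

and otherwise put $\xi=0$. Let $y_i$ be the point of $t_i'+\mathbb Z$ nearest to $\xi_i$. With $\zeta=\xi-X\theta$,

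$$y_i=x_i\cdot\theta+e_i+M_i,\qquad M_i=\text{the integer nearest to }\zeta_i-e_i. \tag{3.3}$$

If $\theta$ is exactly $N(0,\lambda^2I_d)$, then (3.2) makes the conditional law of $\zeta$ given $(X,e)$ equal to $N(0,\sigma^2I_n)$. This law does not involve $X$.

*Step 3: an independent parameter.* The vector $\theta$ still depends on $\zeta$. Draw $b_0\sim N(0,B^2I_d)$ with $B=10^4k^{1/2}$, and put

$$\beta=\theta+b_0,\qquad Y=y+Xb_0=X\beta+e+M .$$

Replacing $\beta$ by $b_0$ changes the law of $(X,e,\zeta,\beta)$ by at most $E|\theta|/(2B)\le.006$ in total variation. Altogether, this law is within $.02$ of one in which the four components are independent and $\zeta\sim N(0,\sigma^2I_n)$.

Under the latter law the pairs $(e_i,M_i)$ are i.i.d., symmetric, and independent of $(X,\beta)$. Also

$$P(M_i=0,\ |e_i|\le\nu)\ge P(|e_i|\le\nu)\,P(|\zeta_i|\le\tfrac14)\ge.13/\sigma\ge50p .$$

So with probability at least $.99$, at least $m$ indices have $M_i=0$ and $|e_i|\le\nu$.

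*Step 4: estimation.* In case (i), apply $\hat\beta$ to $(X,Y/\nu)$ and multiply the result by $\nu$. This gives a vector $\tilde\beta$ with $|\tilde\beta-\beta|\le.01$, with probability at least $.72$.

In case (ii), put $\Delta=1/(100R)$. Apply $\hat\beta$ to $X$ and the rounded values of $Y/\Delta$, and multiply by $\Delta$ to obtain $\tilde\beta$. The vector $Y^*=X\beta+M$ is an instance of the exact case. The rounded values of $Y_i/\Delta$ and $Y_i^*/\Delta$ agree unless $Y_i^*$ is within $|e_i|$ of $\Delta(\mathbb Z+\frac12)$.

Given everything except $b_0$, the variable $Y_i^*$ is normal with standard deviation $B|x_i|$. A unimodal density $g$ satisfies $\sum_jg(u+j\Delta)\le\Delta^{-1}+\max g$. Since $d\ge2$, the probability of any disagreement is at most

$$2n\nu\big(\Delta^{-1}+E(B|x_1|)^{-1}\big)\le4n\nu/\Delta\le.004 .$$

In both cases, therefore, $|\tilde\beta-\beta|\le.01$ with probability at least $.71$.

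*Step 5: the test.* Let $\hat w$ consist of the first $k$ coordinates of $O^T(\tilde\beta-b_0-w_1)$. Reject the null hypothesis if $t_{n+1}-z_{n+1}\cdot\hat w$ is within $.05$ of an integer. The level is $.1$.

Under (3.1), when $|\hat w-w|\le.01$, this residual is congruent to a centered normal variable with standard deviation at most $.015$. The power is thus at least $.7$. ∎

PROPOSITION 4. *Fix $a>0$. Let $n$ and $m$ be functions of $d$, computable in time polynomial in $d$, with $d<m\le n$ and with $p=m/n$ of order $d^{-a}$ as $d\to\infty$.*

(i) *Assume* (A), *and let $n\le d^{1-\epsilon}/p^2$ for some fixed $\epsilon\in(0,1)$. Then no polynomial-time estimate has radius $d^{O(1)}$, either in model (0.1) or for rounded exact data.*

(ii) *Assume* (B), *and let $n=o\big(d/(p^2\log(e/p))\big)$. Then no polynomial-time estimate has radius $r^{O(1)}$. In particular, if $m\ge2d$, none is robust.*

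PROOF. In both parts $n$ is polynomially bounded in $d$.

In (i) we have $r^2\ge d^\epsilon$. Proposition 3 applies for large $d$ with $k=\lfloor d^{\epsilon/2}\rfloor$, and this $k$ takes every large integer value. A radius $d^{O(1)}$ permits $\nu=k^{-K}$ for a fixed $K$. The resulting test runs in time polynomial in $k$. By [3], this contradicts (A).

In (ii) we have $r^2/\log d\to\infty$. Take $k=\lfloor\min(d,cr^2)\rfloor$. Then $d^{O(1)}=2^{o(k)}$. Also $r\le k^{O(1)}$, because $r\le1/p=O(d^a)$. A radius $r^{O(1)}$ thus gives a test for some $\mathrm{CLWE}(k,k^{-K})$ in $2^{o(k)}$ operations, contrary to (B). Finally, $R^*=O(r^2)$ when $m\ge2d$, by Proposition 1. ∎

For $p$ of order $d^{-a}$ and $m\ge2d$, Propositions 2 and 4 together locate the boundary under (B). A robust estimate is computable in polynomial time when $np^2\log(e/p)/d$ exceeds an absolute constant, and none is when this ratio tends to zero.
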